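\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{running}{Example}
\renewcommand{\therunning}{1(\alph{running})}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\punct}{\mathrm{punct}}
\newcommand{\peel}{\mathrm{peel}}
\newcommand{\trim}{\mathrm{trim}}

\begin{document}

\title{The Strength of Puncturing Certificates for Strong Independent Sets: Gaps, Rounding, and Hardness}
\author{Claude}
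\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of linear programming duality can be recovered by deleting constraints and counting degrees. Wu and Cong bound the strong independence number of a hypergraph by summing, over its hyperedges, the reciprocal of the least degree in the hyperedge. They improve the bound by puncturing (deleting hyperedges) and by exact reductions. For maximum degree $\Delta\ge2$, we prove that the best bound obtainable in this way exceeds the fractional optimum by a worst-case factor of exactly $\Delta/2$. If covering steps may be mixed with punctures, the factor falls to $\sqrt{\Delta}+O(1)$. If single incidences may also be deleted, it is exactly the harmonic number $H_{\Delta/2}$ for even $\Delta$. For hyperedges of size at most $r$, the three factors are $(\ln r)^{1-o(1)}$, $\Theta(\sqrt{\ln r})$, and $(1+o(1))\ln\ln r$. A one-pass algorithm finds a mixed certificate within $4\sqrt{\Delta}$ of the fractional optimum. On $n$ vertices, the best mixed certificate can be approximated within $O(\sqrt{\ln n})$ in polynomial time, and this order is optimal unless $\mathrm{P}=\mathrm{NP}$.
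\end{abstract}

\noindent\textbf{ACM CCS:} Theory of computation---Packing and covering problems; Rounding techniques. Mathematics of computing---Hypergraphs.

\section{Introduction}

A vertex set is strongly independent if no hyperedge, or \emph{block}, contains two of its members. Call the least degree of a vertex in a block $B$ its \emph{weight} $w(B)$. Wu and Cong \cite{wucong} show that a strong independent set has at most $\sum_B 1/w(B)$ vertices. This bound is not monotone. Deleting a block relaxes the problem, yet it can lower the sum. Their \emph{puncturing} algorithm exploits this by alternating block deletions with exact reductions, and a separate \emph{covering} algorithm looks for a small family of blocks containing every vertex.

The motivation in \cite{wucong} is document deduplication by locality-sensitive hashing. There the blocks are hash buckets, and the number of hash bands bounds the maximum degree $\Delta$. On corpora with billions of documents, the greedy solution is reported to come within $0.6\%$ of the puncturing bound, and no linear program (LP) is solved. Nevertheless, each of these certificates is the value of a fractional cover, so none can be smaller than the LP optimum $\alpha^*$. We ask how close they can get. \emph{If the deletions are chosen in the best possible way, how far from $\alpha^*$ can the certificate remain?}

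This paper answers the question for three sets of rules. The first consists of the rules of the puncturing algorithm. The second adds \emph{peeling}, the basic step of the covering algorithm, which pays one unit to remove all vertices of a block. The third adds \emph{trimming}, which removes one vertex from one block. With $H_k=1+\frac12+\dots+\frac1k$, the worst-case ratios between the best certificate and $\alpha^*$ are as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Rules & Degrees at most $\Delta$ & & Block sizes at most $r$ (Theorem~\ref{thm:rank})\\
\midrule
Puncturing & $\Delta/2$ & (Theorem~\ref{thm:punct}) & $(\ln r)^{1-o(1)}$\\
With peeling & $\sqrt{\Delta}+O(1)$ & (Theorem~\ref{thm:peel}) & $\Theta(\sqrt{\ln r})$\\
With trimming & $H_{\Delta/2}$, $\Delta$ even & (Theorem~\ref{thm:trim}) & $(1+o(1))\ln\ln r$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds in terms of $\Delta$ hold on instances where the LP bound is asymptotically exact. The first row also applies to the minimum of the puncturing and covering certificates, which is the bound recommended in \cite{wucong}. Thus using both kinds of step in one run is quadratically stronger, in the worst case, than taking the better of two separate runs. A linear-time algorithm achieves the order $\sqrt\Delta$ (Proposition~\ref{prop:onepass}). Optimizing the mixed certificate on $n$ vertices has approximation threshold $\Theta(\sqrt{\ln n})$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

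The square root comes from a tradeoff. A single vertex of low degree makes all of its blocks expensive, even those that an optimal fractional cover barely uses. Peeling $O(k\alpha^*)$ blocks removes the vertices of degree below $k$, and a suitable choice of $O(\Delta\alpha^*)$ further blocks then costs $1/k$ each. The two costs balance at $k=\sqrt\Delta$. The puncturing rules cannot always make the first payment, because they peel only blocks of weight one.

As far as we know, the only earlier guarantees for these certificates are those inherited from integral covers. The smallest cover has at most $\min\{\Delta,1+\ln r\}\,\alpha^*$ blocks \cite{lovasz,furedi}; see \cite{bergerholzman} for the recent sharp ratio when $r=3$. Exact reductions for strong independent sets are studied in \cite{grossmann}. Comparing the best unweighted substructure with an LP is also the theme of work on the Hall ratio \cite{steiner}. Our closest technical source is Lov\'asz's theorem on covers in partite hypergraphs, as developed by Aharoni, Holzman, and Krivelevich \cite{ahk} (see also \cite{gss}). We take two ideas from that work: rounding with correlated thresholds of constant sum, and building extremal examples from the sets whose total weight exceeds a threshold. To pass from degree to block size we use the multicover theorem of Nasz\'odi and Polyanskii \cite{np}.

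\begin{table}[t]
\centering
\caption{Earlier results on covers and block-weight certificates.}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.24\textwidth}>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
Approach & Object & Guarantee & Role here\\
\midrule
Integral covers \cite{lovasz,furedi,ahk,bergerholzman} & Blocks priced $0$ or $1$. & Ratio at most $\min\{\Delta,1+\ln r\}$. & Baseline, and source of the threshold method.\\
\midrule
Multicovers \cite{np} & Blocks chosen with repetition. & Ratio tending to $1$ as the multiplicity grows. & A tool only, since deletions cannot repeat a block.\\
\midrule
Block-weight certificates \cite{wucong} & Greedily chosen deletions. & Validity, termination, and conditional optimality. & Supplies the rules that we analyze.\\
\midrule
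This work & Optimally chosen deletions. & Ratios $\Delta/2$, $\sqrt\Delta+O(1)$, and $H_{\Delta/2}$. & Lower bounds apply to every search strategy.\\
\bottomrule
\end{tabular}
\label{tab:prior}
\end{table}

Table~\ref{tab:prior} places these results side by side. In the classical covering problems, the price of each block is chosen directly. Here it is determined by the degrees that remain after all deletions, so the prices of different blocks interact. Our lower bounds have to control this interaction for every order of deletions and reductions.

\section{Problem Formulation and Preliminaries}

Let $\B=(B_1,\dots,B_M)$ be an indexed family of finite blocks with nonempty union $V$, and put $n=|V|$. The \emph{support} of a vertex $v$ is $I(v)=\{i:v\in B_i\}$, and its degree is $|I(v)|$. We often specify a family by listing the supports of its vertices. The \emph{degree} of $\B$ is the largest vertex degree, and its \emph{rank} is the largest block size. The family is \emph{linear} if the supports of any two distinct vertices share at most one index. For $x\in\mathbb{R}_{\ge0}^M$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=x([M])$.

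\begin{definition}[Packing and covering numbers]
Let $\alpha(\B)$ be the largest size of a strong independent set, and let $\rho(\B)$ be the least number of blocks with union $V$. A \emph{fractional cover} is a vector $x\ge0$ with $x(I(v))\ge1$ for all $v$. A \emph{fractional packing} is a vector $y\in\mathbb{R}_{\ge0}^V$ with $\sum_{v\in B_i}y_v\le1$ for all $i$. By LP duality, $\min|x|=\max\sum_vy_v$. We denote this common value by $\alpha^*(\B)$.
\end{definition}

A certificate is produced by modifying a \emph{state}. A state consists of a set of live vertices, a nonempty current support $J(v)\subseteq I(v)$ for each live $v$, and a set $F$ of peeled indices. Initially every vertex is live, $J=I$, and $F=\varnothing$. The current blocks and the weights of the nonempty ones are
\[
C_i=\{v\text{ live}:i\in J(v)\},\qquad w(C_i)=\min_{v\in C_i}|J(v)|.
\]

\begin{definition}[Moves and derivations]
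A \emph{derivation} is a finite sequence of the following moves.
\begin{enumerate}[leftmargin=1.8em,label=(\alph*),itemsep=0.15em]
\item \textbf{Puncture} an index $i$ with $C_i\ne\varnothing$: remove $i$ from every current support, provided none becomes empty.
\item \textbf{Suppress} a live vertex $v$: delete it, provided another live vertex $u$ has $J(u)\subseteq J(v)$.
\item \textbf{Peel} an index $i$ with $C_i\ne\varnothing$: add $i$ to $F$ and delete all vertices of $C_i$. When $w(C_i)=1$, this move is called a \textbf{preclusion}.
\item \textbf{Trim} a live vertex $v$ with $|J(v)|\ge2$: remove one index from $J(v)$.
\end{enumerate}
The \emph{value} of a derivation is computed in its final state as
\[
|F|+\sum_{i:\,C_i\ne\varnothing}\frac1{w(C_i)}.
\]
\end{definition}

\begin{definition}[Optimal certificates and their gaps]
Let $\pi_\punct(\B)$ be the least value of a derivation made of punctures, suppressions, and preclusions. Define $\pi_\peel(\B)$ by also allowing arbitrary peels, and $\pi_\trim(\B)$ by allowing all moves. For each of the three subscripts, let $\gamma_\bullet(\Delta)$ be the supremum of $\pi_\bullet/\alpha^*$ over families of degree at most $\Delta$. Let $\Gamma_\bullet(r)$ be the supremum over families of rank at most $r$.
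\end{definition}

Suppression includes the dominance, twin, and superset rules of \cite{wucong}. Hence the closed-form, weight-one, and puncturing bounds of that paper are all at least $\pi_\punct$. So are its covering bounds, because one may puncture every block outside a given cover. In particular, $\pi_\punct\le\rho$.

We allow one block to contain another. Puncturing the smaller block is legal and changes neither $\alpha$ nor $\alpha^*$. Our lower bounds therefore remain valid under the convention of \cite{wucong} that no such containments occur.

\begin{running}[Running example: groups and hubs]
\label{ex:running}
Let $g\ge\Delta\ge2$ and $m\ge1$. The family $\mathcal{R}(\Delta,g,m)$ has $g$ groups of $m$ ordinary indices, and one further index $h_a$, the \emph{hub}, for each group $a$. It has one vertex for each of the following supports:
\begin{itemize}[itemsep=0.1em]
\item every set of $\Delta$ ordinary indices from distinct groups;
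\item every pair $\{i,h_a\}$ with $i$ in group $a$.
\end{itemize}
Assigning $1/\Delta$ to the ordinary indices and $1$ to the hubs gives a fractional cover. Listing the ordinary indices by cycling through the groups, and cutting the list into runs of length $\Delta$, gives disjoint supports. Therefore
\begin{equation}
\label{eq:running}
\lfloor gm/\Delta\rfloor\le\alpha\le\alpha^*\le gm/\Delta+g.
\end{equation}
Every block has weight $2$, so the empty derivation has value $g(m+1)/2$.
\end{running}

\section{Characterizations of Derivable Certificates}

This section replaces derivations by vectors, which removes the order of the moves from most later arguments. The \emph{price} of an index $i$ at the end of a derivation is
\[
z_i=\begin{cases}1&\text{if }i\in F,\\ 1/w(C_i)&\text{if }C_i\ne\varnothing,\\ 0&\text{otherwise.}\end{cases}
\]
A block stays empty once it is peeled or punctured. Thus the cases are disjoint, punctured indices have price zero, and the value of the derivation is $|z|$. We say that a nonnegative vector $z$ \emph{serves $v$ at level $j$}, where $j$ is a positive integer, if at least $j$ indices of $I(v)$ have $z_i\ge1/j$.

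\begin{lemma}[Witnesses and prices]
\label{lem:price}
The following hold at the end of any derivation.
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.15em]
\item Every $v\in V$ with $I(v)\cap F=\varnothing$ has a \emph{witness}, that is, a live vertex $u$ with $J(u)\subseteq I(v)$. Each index of $J(u)$ has price at least $1/|J(u)|$.
\item The price vector serves every $v\in V$ at some level. In particular, it is a fractional cover.
\item Suppose that $\B$ is linear and no trim was used. If $I(v)$ has no index of price $1$ and at most $a$ indices of positive price, then each of these positive prices is at least $1/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), each vertex starts as its own witness. Punctures and trims only shrink current supports. If a witness is suppressed, the vertex that permits the suppression replaces it. If a witness $u$ of $v$ is deleted by peeling $i$, then $i\in J(u)\subseteq I(v)$, and $v$ no longer needs a witness. The price bound follows from the definition of weight.

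For (ii), take level $1$ if $I(v)$ meets $F$. Otherwise take level $|J(u)|$ for a witness $u$.

For (iii), the vertex $v$ has a witness $u$, and $|J(u)|\ge2$ because no index of $I(v)$ has price $1$. Since $J(u)\subseteq I(u)\cap I(v)$, linearity gives $u=v$. As there were no trims, every index of $I(v)\setminus J(v)$ was punctured. Hence $J(v)$ is exactly the set of indices of positive price in $I(v)$, and (i) gives the claim.
\end{proof}

Part (ii) shows that every derivation gives a valid upper bound, and that
\[
\alpha\le\alpha^*\le\pi_\trim\le\pi_\peel\le\pi_\punct\le\rho.
\]
The next lemma goes from vectors back to derivations.

\begin{lemma}[Realizing a vector]
\label{lem:realize}
Let $z\in\mathbb{R}_{\ge0}^M$.
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.15em]
\item If, for one fixed $a$, the vector $z$ serves every vertex at level $1$ or $a$, then $\pi_\peel\le|z|$.
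\item If $z$ serves every vertex at some level, then $\pi_\trim\le|z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), peel the indices with $z_i\ge1$ and then puncture those with $z_i<1/a$, skipping any index whose current block is empty. A vertex that survives the peels is served at level $a$, so it keeps at least $a$ indices. The punctures are therefore legal, and each remaining block has price at most $1/a\le z_i$.

For (ii), choose for each $v$ a level $j$ at which it is served, and trim its support to exactly $j$ indices with $z_i\ge1/j$. Then $1/|J(v)|\le z_i$ whenever $v\in C_i$, so the price of $i$ is at most $z_i$.
\end{proof}

\begin{running}[Running example: peeling the hubs]
Peeling the $g$ hubs of $\mathcal{R}(\Delta,g,m)$ leaves only vertices of degree $\Delta$. This derivation has value $gm/\Delta+g$, which by \eqref{eq:running} is asymptotic to $\alpha$ as $m\to\infty$. The hubs have weight $2$, so these peels are not preclusions.
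\end{running}

\section{Bounds in Terms of the Degree}

\subsection{Puncturing Certificates}

A hub of the running example can acquire weight one only after an index of its group has been punctured. Few groups can lose an index, and this makes the example extremal. The matching upper bound refines the standard argument that an optimal fractional cover uses at most $\Delta\alpha^*$ blocks \cite{furedi}.

\begin{theorem}[Exact gap of puncturing]
\label{thm:punct}
For every $\Delta\ge2$,
\[
\gamma_\punct(\Delta)=\Delta/2.
\]
Punctures alone suffice for the upper bound. The supremum is approached by families with $\alpha/\alpha^*\to1$.
\end{theorem}

\begin{proof}
Let $x$ and $y$ be an optimal fractional cover and packing. Puncture all nonempty blocks with $x_i=0$, and let $z$ be the resulting price vector. By complementary slackness, $\sum_{v\in B_i}y_v=1$ whenever $z_i>0$, and $x(I(v))=1$ whenever $y_v>0$.

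Fix $v$ with $y_v>0$. If some $i\in I(v)$ has price $1$, then some vertex has current support $\{i\}$, so $x_i\ge1$. Then $J(v)=\{i\}$ and $z(I(v))=1$. Otherwise every price in $I(v)$ is at most $1/2$. In both cases $z(I(v))\le\Delta/2$, and hence
\[
|z|=\sum_iz_i\sum_{v\in B_i}y_v=\sum_vy_v\,z(I(v))\le\frac\Delta2\,\alpha^*.
\]

For the lower bound, take a derivation for $\mathcal{R}(\Delta,g,m)$ made of punctures, suppressions, and preclusions. Call a group \emph{intact} if all of its ordinary indices have positive price. At most $\Delta-1$ groups are not intact, since otherwise some support would have total price zero.

If $h_a$ has price $1$, then either it was precluded or its final weight is $1$. Either way, at some moment a live vertex had current support $\{h_a\}$. An index of group $a$ had then been punctured, so the group is not intact. Thus the hub of an intact group has price below $1$. Lemma~\ref{lem:price}(ii), applied to $\{i,h_a\}$, now gives $z_i\ge1/2$ for every $i$ in that group. Therefore
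\begin{equation}
\label{eq:punctlower}
\pi_\punct(\mathcal{R}(\Delta,g,m))\ge(g-\Delta+1)m/2.
\end{equation}
Letting $g,m\to\infty$ in \eqref{eq:running} and \eqref{eq:punctlower} completes the proof.
\end{proof}

In particular, optimal puncturing attains the LP bound on every family of degree two, and this fails for degree three.

\begin{running}[Running example: a banded instance]
\label{ex:banded}
For $g=2\Delta$ and $m=\Delta$, inequalities \eqref{eq:running} and \eqref{eq:punctlower} give $\pi_\punct/\alpha^*\ge\Delta/8$, with at most $(2\Delta^2)^\Delta+2\Delta^2$ vertices. The blocks within a group are pairwise disjoint, and so are the hub blocks. The family thus splits into $2\Delta+1$ bands of disjoint blocks, as hash buckets do, and the loss is linear in the number of bands.
\end{running}

\subsection{Layered Threshold Rounding}

Call a fractional cover $x$ \emph{$D$-local} if every support contains a set $S$ with $|S|\le D$ and $x(S)\ge1$. In a family of degree at most $D$, every fractional cover is $D$-local. Section~\ref{sec:rank} will need the more general notion.

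Fix integers $1=a_0<a_1<\dots<a_\ell<a_{\ell+1}=D+1$. For $\xi\in(0,1)$, define thresholds $\theta_0>\dots>\theta_\ell>0$ by
\[
\theta_p=\frac{\xi}{a_p}+\frac{1-\xi}{a_{p+1}}\quad(0\le p<\ell),\qquad
\theta_\ell=\frac{1-\xi}{a_\ell},
\]
and put
\[
\lambda=\sum_{p=0}^{\ell}(a_{p+1}-a_p)\,\theta_p.
\]
The last threshold moves in the opposite direction from the others. We use two schedules for which the movements cancel, so that $\lambda$ does not depend on $\xi$. Let $k\ge1$ be an integer. The \emph{peeling schedule} has $D=k(k+1)$, $\ell=1$, and $a_1=k+1$, which gives
\[
\lambda=k\Bigl(\xi+\frac{1-\xi}{k+1}\Bigr)+k^2\,\frac{1-\xi}{k+1}=k.
\]
The \emph{trimming schedule} has $D=2k$, $\ell=k$, and $a_p=p+1$ for $p\le k$, which gives
\[
\lambda=\xi H_k+(1-\xi)\Bigl(H_{k+1}-1+\frac{k}{k+1}\Bigr)=H_k.
\]

\begin{algorithm}[Layered Threshold Rounding]
\label{alg:round}
Given one of the two schedules and a $D$-local fractional cover $x$:
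\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item Choose $\xi$ uniformly from $(0,1)$.
\item For each $i$, set $z_i=1/a_p$, where $p\le\ell$ is least with $\lambda x_i\ge\theta_p$. If there is no such $p$, set $z_i=0$.
\item Convert $z$ into a derivation as in Lemma~\ref{lem:realize}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Rounding bounds]
\label{thm:round}
If $x$ is a $D$-local fractional cover, then
\[
\pi_\peel<\bigl(\sqrt D+\tfrac12\bigr)|x|
\qquad\text{and}\qquad
\pi_\trim\le H_{\lceil D/2\rceil}\,|x|.
\]
For rational $x$, derivations satisfying these bounds can be found deterministically in time polynomial in $D$ and the input size.
\end{theorem}

\begin{proof}
First let $D$ be the value prescribed by one of the schedules. Fix a vertex $v$. Let $\eta_1\ge\dots\ge\eta_D$ be the $D$ largest numbers $\lambda x_i$ with $i\in I(v)$, padded with zeros if necessary. Their sum is at least $\lambda$. If $\eta_{a_p}<\theta_p$ for every $p\le\ell$, then
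\[
\sum_{j=1}^D\eta_j\le\sum_{p=0}^{\ell}(a_{p+1}-a_p)\,\eta_{a_p}<\lambda,
\]
a contradiction. So $\eta_{a_p}\ge\theta_p>0$ for some $p$, and $z$ serves $v$ at level $a_p$. Thus, for every $\xi$, part (i) of Lemma~\ref{lem:realize} applies to the peeling schedule and part (ii) to the trimming schedule.

Put $b_p=1/a_p$ for $p\le\ell$ and $b_{\ell+1}=0$. Then
\[
z_i=\sum_{p=0}^{\ell}(b_p-b_{p+1})\,\mathbf{1}[\theta_p\le\lambda x_i].
\]
Each $\theta_p$ is uniform on $(b_{p+1},b_p)$, and these intervals partition $(0,1)$ up to endpoints. Hence $\mathbb{E}z_i=\min\{1,\lambda x_i\}$ and $\mathbb{E}|z|\le\lambda|x|$. As $\xi$ varies, each $z_i$ changes at most once. Trying one value of $\xi$ in each of the at most $M+1$ resulting intervals finds a vector with $|z|\le\lambda|x|$.

For general $D$, note that $x$ is also $D'$-local for every $D'\ge D$. For trimming, take $k=\lceil D/2\rceil$. For peeling, take the least $k$ with $k(k+1)\ge D$. Then $k(k-1)\le D-1$, so $(k-\frac12)^2<D$.
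\end{proof}

\subsection{Threshold Families and Matching Lower Bounds}

Let $\G$ be a system of subsets of $[M]$, each of size between $2$ and $\Delta$. For a positive integer $\sigma$, call $\G$ \emph{$\sigma$-rich} if the following holds. Whenever $2\le t\le\Delta$ and $X_1,\dots,X_t\subseteq[M]$ each have at least $\sigma$ elements, there are distinct $i_j\in X_j$ with $\{i_1,\dots,i_t\}\in\G$. The sets $X_j$ may overlap or coincide. For example, the complete system of all subsets of sizes $2,\dots,\Delta$ is $\Delta$-rich.

For $x\in\mathbb{R}_{\ge0}^M$, the \emph{threshold family} $\B(\G,x)$ has one vertex with support $S$ for each $S\in\G$ with $x(S)\ge1$. By construction, $\alpha^*(\B(\G,x))\le|x|$. Part (i) of the next lemma is a standard use of the deletion method, as in \cite{erdoshajnal}. It lets us control suppression through Lemma~\ref{lem:price}(iii).

\begin{lemma}[Rich systems]
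\label{lem:rich}
Fix $\Delta$ and let $M\to\infty$.
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.15em]
\item There is a $\sigma$-rich system with $\sigma=o(M)$ in which any two members share at most one element.
\item Let $\G$ be $\sigma$-rich with $\sigma=o(M)$. Suppose that $[M]$ is split into a fixed number of classes, each of size $\Omega(M)$, and that $x$ is constant on each class. Then $\B(\G,x)$ satisfies $\alpha\ge\alpha^*-o(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), it suffices to obtain $\sigma=\lceil\varepsilon M\rceil$ for each fixed $\varepsilon\in(0,1)$ and all large $M$. For each $t\in\{2,\dots,\Delta\}$, draw $T=\lceil M^{6/5}\rceil$ independent uniform tuples from $[M]^t$. By Chernoff's inequality, a fixed box $X_1\times\dots\times X_t$ with all $|X_j|\ge\varepsilon M$ receives fewer than $\varepsilon^\Delta T/2$ draws with probability at most $\exp(-\varepsilon^\Delta T/8)$. There are at most $\Delta2^{\Delta M}$ boxes. So, with probability $1-o(1)$, every such box receives more than $M$ draws.

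Call a draw bad if it repeats an entry or shares two distinct entries with another draw. The expected number of bad draws is $O(T/M+T^2/M^2)=o(M)$. With probability $1-o(1)$ there are fewer than $M$ of them. Discard them and take the entry sets of the remaining draws.

For (ii), the \emph{type} of a set is the list of its intersection sizes with the classes. There are $O(1)$ types. Let $Y_\tau$ be the total weight that an optimal fractional packing gives to supports of type $\tau$. Let $\delta=o(1)$ be $\sigma$ divided by the smallest class size. We choose pairwise disjoint supports one at a time, taking $\lfloor(1-\delta)Y_\tau\rfloor$ of each type $\tau$. Summing the packing constraints over a class $E$ shows that all these supports together need at most $(1-\delta)|E|$ of its indices. Hence every class always has at least $\sigma$ unused indices, and richness supplies a member of $\G$ of the next required type. This member is a support, since $x(S)$ depends only on the type of $S$. Thus $\alpha\ge(1-\delta)\alpha^*-O(1)$, and $\alpha^*\le M$ gives the claim.
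\end{proof}

For peeling, we spread the coordinates of $x$ so that raising the weights of the many blocks with small $x_i$ costs as much as it saves.

\begin{theorem}[Square-root gap of peeling]
\label{thm:peel}
For every $\Delta\ge2$,
\[
\sqrt\Delta-2<\gamma_\peel(\Delta)<\sqrt\Delta+\tfrac12.
\]
The lower bound holds on families with $\alpha/\alpha^*$ arbitrarily close to $1$.
\end{theorem}

\begin{proof}
The upper bound follows from the proof of Theorem~\ref{thm:round}, which gives $\pi_\peel\le k\alpha^*$ for an integer $k<\sqrt\Delta+\frac12$ depending only on $\Delta$. The lower bound is trivial for $\Delta=2$, so let $\Delta\ge3$ and put $\kappa=\sqrt\Delta$.

\emph{Construction.} For a large integer $Q$, take classes $K_1,\dots,K_\Delta$ of size $Q$, classes $L_1,\dots,L_{\Delta-1}$ of size $\lceil\kappa Q\rceil$, and a class $L_0$ of size $\lceil\kappa Q\rceil+\Delta Q$. Set
\[
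x_i=\frac{\Delta+\kappa q}{\Delta^2}\quad(i\in K_q),\qquad
x_i=\frac{\Delta-s}{\Delta^2}\quad(i\in L_s).
\]
Let $\G$ be given by Lemma~\ref{lem:rich}(i), so that $\sigma=o(Q)$. The family $\B(\G,x)$ is linear, and
\begin{equation}
\label{eq:peelLP}
\alpha^*\le|x|=2Q+\bigl(\kappa Q+\lceil\kappa Q\rceil\bigr)\frac{\Delta+1}{2\Delta}
\le\frac{(\kappa+1)^2}{\kappa}\,Q+1.
\end{equation}
We show that the price vector $z$ of any derivation without trims satisfies
\begin{equation}
\label{eq:peelprice}
|z|\ge\Delta Q-(2\Delta+1)\sigma.
\end{equation}

\emph{Two cutoffs.} The set $L_0\cup K_1\cup\dots\cup K_\Delta$ has fewer than $\sigma$ indices of price zero. Otherwise richness gives a member of $\G$ consisting of $\Delta$ such indices. Each has $x_i\ge1/\Delta$, so this member is a support, contrary to Lemma~\ref{lem:price}(ii).

Let $s\ge1$ be least such that $L_s$ has at least $\sigma$ indices of price zero, with $s=\Delta$ if there is no such class. Let $q$ be greatest such that $K_q$ has at least $\sigma$ indices of price below $1$, with $q=0$ if there is no such class. The classes $K_{q+1},\dots,K_\Delta$ have total price at least $(\Delta-q)(Q-\sigma)$. This proves \eqref{eq:peelprice} if $q=0$, so assume $q\ge1$.

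\emph{Prices between the cutoffs.} Put
\[
Y=L_0\cup\dots\cup L_{s-1}\cup K_1\cup\dots\cup K_q,
\qquad
t=\min\{\lceil\kappa s/q\rceil,\ \Delta-1\}.
\]
Then $|Y|\ge(\kappa s+\Delta+q)Q\ge(\kappa s+2q)Q$ and $t+1\le\kappa s/q+2$. Hence $|Y|/(t+1)\ge qQ$.

We claim that $Z=\{i\in Y:0<z_i<1/(t+1)\}$ has fewer than $\sigma$ elements. Suppose not. By richness, some $S\in\G$ consists of one index of $Z$, of $t$ indices of $K_q$ with price below $1$, and, if $s<\Delta$, of $\Delta-1-t$ indices of $L_s$ with price zero. Every index of $Y$ has $x_i\ge(\Delta-s)/\Delta^2$. Whether $s<\Delta$ or $s=\Delta$, we therefore have
\[
\Delta^2x(S)\ge t(\Delta+\kappa q)+(\Delta-t)(\Delta-s)=\Delta^2+t\kappa q-(\Delta-t)s.
\]
If $t\ge\kappa s/q$, then $t\kappa q\ge\Delta s$. Otherwise $t=\Delta-1$, and $t\kappa q\ge(\Delta-1)\kappa\ge\Delta\ge(\Delta-t)s$. So $x(S)\ge1$, and $S$ is a support. It has no index of price $1$ and at most $t+1$ indices of positive price. By Lemma~\ref{lem:price}(iii) it contains no index of $Z$. This contradiction proves the claim.

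By the choice of $s$, the set $Y$ has at most $\Delta\sigma$ indices of price zero. All but $(\Delta+1)\sigma$ of its indices thus have price at least $1/(t+1)$, and $z(Y)\ge qQ-(\Delta+1)\sigma$. Adding the classes $K_{q+1},\dots,K_\Delta$ gives \eqref{eq:peelprice}.

Letting $Q\to\infty$ in \eqref{eq:peelLP} and \eqref{eq:peelprice} gives
\[
\gamma_\peel(\Delta)\ge\frac{\kappa^3}{(\kappa+1)^2}>\kappa-2.
\]
Finally, Theorem~\ref{thm:punct} and \eqref{eq:peelprice} give $\alpha^*\ge2\pi_\peel/\Delta=\Omega(Q)$. Hence $\alpha/\alpha^*\to1$ by Lemma~\ref{lem:rich}(ii).
\end{proof}

For trimming, a convex distribution of the coordinates makes the rounding bound exactly tight.

\begin{theorem}[Harmonic gap of trimming]
\label{thm:trim}
For every $k\ge1$,
\[
\gamma_\trim(2k)=H_k.
\]
The supremum is approached by families with $\alpha/\alpha^*\to1$. Consequently, $H_k\le\gamma_\trim(2k+1)\le H_{k+1}$.
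\end{theorem}

\begin{proof}
Theorem~\ref{thm:round} gives the upper bound. The lower bound is trivial for $k=1$, so let $k\ge2$ and $\Delta=2k$.

\emph{Construction.} On $[0,1]$ define
\[
N(t)=2\sum_{j=1}^k\max\{0,\,1-jt\}.
\]
This function is continuous and decreases strictly from $2k$ to $0$. It satisfies
\begin{equation}
\label{eq:profile}
\int_0^1N(t)\,dt=H_k,\qquad N(t)\ge2j-j(j+1)t\quad(1\le j\le k).
\end{equation}
Fix integers $m\ge1$ and $Q>\Delta$. For $0\le c<\Delta m$, let $\eta_c\in(0,1]$ solve $N(\eta_c)=c/m$. Take a class $E_c$ of $Q$ indices, each with $x_i=\eta_c/H_k$. Let $\G$ be the complete system, and consider $\B(\G,x)$. For $t\in[0,1]$, exactly $\lceil mN(t)\rceil$ classes have $\eta_c>t$. Integrating over $t$ gives $\sum_c\eta_c\le mH_k+1$, so $\alpha^*\le(m+1)Q$.

\emph{Cutoffs.} Take any derivation. Its prices lie in $\{0,1/\Delta,1/(\Delta-1),\dots,1\}$. Let $X_c$ consist of $\Delta$ cheapest indices of $E_c$, and let $\zeta_c$ be the largest price in $X_c$. Then $|z|\ge(Q-\Delta)\sum_c\zeta_c$. For $1\le j\le\Delta$, put
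\[
t_j=\max\bigl(\{0\}\cup\{\eta_c:\zeta_c<1/j\}\bigr),
\]
so that $t_1\ge\dots\ge t_\Delta$.

We claim that $\sum_jt_j<H_k$. Suppose not, and let $t_1,\dots,t_d$ be the positive terms. Since $t_1\le1<H_k$, we have $d\ge2$. Because each $X_c$ has $\Delta$ elements, we can choose distinct indices $i_1,\dots,i_d$ with $x_{i_j}=t_j/H_k$ and $z_{i_j}<1/j$. They form a support. For each $j$, only the indices in positions before $j$ can have price at least $1/j$. This support is served at no level, contrary to Lemma~\ref{lem:price}(ii).

\emph{Total price.} Put $\mu_j=1/(j(j+1))$ for $j<\Delta$ and $\mu_\Delta=1/\Delta$. Then $\zeta_c=\sum_j\mu_j\mathbf{1}[\zeta_c\ge1/j]$. Every class with $\eta_c>t_j$ has $\zeta_c\ge1/j$, so
\[
\sum_c\zeta_c\ge m\sum_{j=1}^{\Delta}\mu_jN(t_j).
\]
We have $\sum_{j>k}\mu_j=1/(k+1)$, and $k(k+1)\mu_j\le1$ for $k<j<\Delta$. Therefore
\[
k(k+1)\sum_{j>k}\mu_jt_j\le kt_\Delta+\sum_{k<j<\Delta}(t_j-t_\Delta)=\sum_{j>k}t_j.
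\]
Apply the inequality in \eqref{eq:profile} to $N(t_j)$ with parameter $\min\{j,k\}$. This gives
\[
\sum_{j=1}^{\Delta}\mu_jN(t_j)\ge\sum_{j=1}^k\frac2{j+1}+\frac{2k}{k+1}-\sum_{j=1}^{\Delta}t_j
=2H_k-\sum_{j=1}^{\Delta}t_j>H_k.
\]
We conclude that
\begin{equation}
\label{eq:trimlower}
\pi_\trim\ge(Q-\Delta)mH_k
\qquad\text{and}\qquad
\frac{\pi_\trim}{\alpha^*}\ge\Bigl(1-\frac\Delta Q\Bigr)\frac{m}{m+1}\,H_k.
\end{equation}
Let $Q\to\infty$ and then $m\to\infty$. For fixed $m$ we have $\alpha^*\ge\pi_\trim/H_k=\Omega(Q)$, so Lemma~\ref{lem:rich}(ii) gives $\alpha/\alpha^*\to1$. The statement for odd degree follows by monotonicity.
\end{proof}

\section{Bounds in Terms of the Block Size}
\label{sec:rank}

We now leave the degree unrestricted. To obtain the correct order for peeling, we need a more economical construction than the one in Theorem~\ref{thm:peel}. The following one can be attached to any covering instance, so it will also yield the hardness result. It uses graphs of low-degree polynomials as sets with small intersections, as in \cite{nw}.

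Let $\A$ be a block family, let $k\ge1$, and let $p\ge2k$ be a prime such that $\A$ has at most $p^2$ indices. Call these indices \emph{old}, and assign them distinct pairs $(a_i,b_i)\in\mathbb{F}_p^2$. Choose $T\subseteq\mathbb{F}_p$ with $|T|=2k$, and introduce the set $E=T\times\mathbb{F}_p$ of \emph{new} indices. For an old index $i$ and $c\in\mathbb{F}_p$, put
\[
P_{i,c}=\{(t,\ a_it^2+b_it+c):t\in T\}.
\]
For fixed $i$, these $p$ sets partition $E$. For $i\ne i'$ we have $|P_{i,c}\cap P_{i',c'}|\le2$, since a nonzero polynomial of degree at most two has at most two roots.

The family $\A[k,p]$ contains the vertices of $\A$, with unchanged supports. For every $i$, every $c$, and every $k$-element set $S\subseteq P_{i,c}$, it also has a new vertex with support $\{i\}\cup S$. There are at most $4^kp^3$ new vertices.

\begin{lemma}[Transfer from covering to peeling]
\label{lem:transfer}
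The family $\B=\A[k,p]$ satisfies $\alpha^*(\B)\le\alpha^*(\A)+2p$ and
\[
\min\Bigl\{\frac{kp}2,\ \frac{\rho(\A)}{k+1}\Bigr\}\le\pi_\peel(\B)\le\pi_\punct(\B)\le\rho(\A)+2p.
\]
\end{lemma}

\begin{proof}
A fractional cover of $\A$ extends to $\B$ by assigning $1/k$ to each of the $2kp$ new indices. For the last inequality, puncture the old indices outside a minimum cover of $\A$. Each remaining old index has price at most $1$, and each new index has price at most $1/k$.

For the lower bound, take a derivation without trims. Let $E'$ be the set of new indices with price at least $1/2$. If $|E'|\ge kp$, we are done, so assume $|E'|<kp$. By Lemma~\ref{lem:price}(ii), the old indices of positive price give a cover of $\A$. It suffices to show that each has price at least $1/(k+1)$.

Let $i$ be old with $0<z_i<1$. Some $P_{i,c}$ has fewer than $k$ elements of $E'$, so it contains a $k$-element set $S$ disjoint from $E'$. The support $\{i\}\cup S$ contains no peeled index, and its vertex therefore has a witness $u$. If $i\in J(u)$, then $z_i\ge1/(k+1)$.

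Otherwise $J(u)\subseteq S$. Then $u$ is a new vertex, say with support $\{i'\}\cup S'$. We have $i'\ne i$, because $i$ was not punctured and there were no trims. Hence $|J(u)|\le|S\cap S'|\le2$. The indices of $J(u)$ then have price at least $1/2$, contradicting $S\cap E'=\varnothing$.
\end{proof}

The upper bounds use the following consequence of \cite[Theorem~1.1]{np}, stated with the roles of vertices and blocks exchanged. Let $\B$ have rank at most $r$, let $f\ge1$ be an integer, and let $\beta\in(0,1)$ be rational. Then a greedy algorithm finds a multiset of at most
\begin{equation}
\label{eq:np}
\frac{1+\ln r+f\ln(1/\beta)}{1-\beta}\;\alpha^*(\B)
\end{equation}
blocks that covers every vertex at least $f$ times. For fixed $\beta$, its running time is polynomial in $f$ and the input size.

\begin{theorem}[Gaps for bounded block size]
\label{thm:rank}
As $r\to\infty$:
\begin{enumerate}[leftmargin=2em,label=(\roman*),itemsep=0.15em]
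\item $\Omega(\ln r/\ln\ln r)\le\Gamma_\punct(r)\le1+\ln r$;
\item $\Gamma_\peel(r)=\Theta(\sqrt{\ln r})$;
\item $\Gamma_\trim(r)=(1+o(1))\ln\ln r$.
\end{enumerate}
The lower bounds hold for families with at most $r$ vertices in total. A derivation meeting the upper bound in (ii) can be found in polynomial time without solving an LP.
\end{theorem}

\begin{proof}
We begin with the upper bounds. In (i), use $\pi_\punct\le\rho\le(1+\ln r)\alpha^*$ \cite{lovasz}. For (ii) and (iii), divide the multiplicities of the multicover in \eqref{eq:np} by $f$. The result is a fractional cover $x$ whose positive coordinates are at least $1/f$, so it is $f$-local.

For (ii), take $\beta=1/2$ and $f=\lceil1+\ln r\rceil$. Then $|x|\le2(1+\ln2)\alpha^*<4\alpha^*$. Theorem~\ref{thm:round} gives, in polynomial time, a derivation without trims of value at most $(4\sqrt f+2)\alpha^*$.

For (iii), take $b=\lceil\ln\ln r\rceil$, $\beta=1-1/b$, and $f=\lceil b^2(1+\ln r)\rceil$. Then
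\[
|x|\le\Bigl(\frac1b+\frac b{b-1}\Bigr)\alpha^*=(1+o(1))\alpha^*,
\qquad
H_{\lceil f/2\rceil}=(1+o(1))\ln\ln r,
\]
and Theorem~\ref{thm:round} applies again.

For the lower bound in (i), Example~\ref{ex:banded} has ratio at least $\Delta/8$ and $e^{O(\Delta\ln\Delta)}$ vertices.

For (ii), choose a prime $p\in[2k^2,4k^2]$. Let $\A$ consist of $p$ disjoint copies of the family whose supports are all $k^2$-element subsets of $[2k^2]$. It has $2k^2p\le p^2$ indices, and $\rho(\A)=p(k^2+1)$ and $\alpha^*(\A)\le2p$. By Lemma~\ref{lem:transfer}, the family $\A[k,p]$ has $\pi_\peel\ge kp/2$ and $\alpha^*\le4p$. Its ratio is at least $k/8$, and it has $e^{O(k^2)}$ vertices.

For (iii), take $m=\Delta$ and $Q=\Delta^2$ in \eqref{eq:trimlower}, with $\Delta$ even. This family has $\Delta^4$ indices, at most $\Delta^{4\Delta}$ vertices, and ratio at least $(1-o(1))\ln\Delta$.

In each case, choosing the largest parameter for which the stated vertex bound is at most $r$ gives the result.
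\end{proof}

\section{Algorithmic Interpretation and Complexity}

\subsection{A One-Pass Certificate}

Algorithm~\ref{alg:round} starts from a fractional cover, which is already an upper bound on $\alpha$. The order $\sqrt\Delta$ can also be reached directly from the incidence lists. The following procedure is a two-stage variant of the primal--dual method of Bar-Yehuda and Even \cite{bye}.

\begin{algorithm}[One-Pass Peeling and Puncturing]
\label{alg:onepass}
Let $\B$ have degree at most $\Delta$, where $\Delta\ge2$, and put $k=\lceil\sqrt\Delta\rceil$. Give each index a counter, initially $0$. Call $v$ \emph{satisfied} if $I(v)$ has a counter equal to $2$ or at least $k$ positive counters.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item Scan the vertices in any order. While the current vertex $v$ is unsatisfied, \emph{raise} it by adding $1$ to every counter in $I(v)$.
\item Set $z_i$ to $0$, $1/k$, or $1$ according as the counter of $i$ is $0$, $1$, or $2$. Return $z$.
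\end{enumerate}
\end{algorithm}

\begin{proposition}[Guarantee and cost of one pass]
\label{prop:onepass}
Algorithm~\ref{alg:onepass} runs in time $O(M+\sum_v|I(v)|)$, keeps two bits per block, and returns a vector with
\[
\alpha\le\pi_\peel\le|z|\le4\sqrt\Delta\,\alpha^*.
\]
\end{proposition}

\begin{proof}
A vertex with a counter equal to $2$ is never raised. So no counter exceeds $2$, and each vertex is raised at most twice. This gives the time and space bounds. Satisfied vertices stay satisfied, so $z$ serves every vertex at level $1$ or $k$. Lemma~\ref{lem:realize}(i) then gives $\pi_\peel\le|z|$.

Let $y_v$ be half the number of raises of $v$. The counter of $i$ equals $2\sum_{v\in B_i}y_v$, so $y$ is a fractional packing. There are therefore at most $2\alpha^*$ raises. A raise moves at most $k-1$ counters from $1$ to $2$, and at most $\Delta$ counters from $0$ to $1$. It increases $|z|$ by at most $k-1+\Delta/k\le2\sqrt\Delta$.
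\end{proof}

For $\Delta>64$, this guarantee is better than the worst-case ratio of every strategy confined to the puncturing rules, whatever its running time.

\subsection{Complexity}

We use the logarithmic hardness of set cover in its gap form \cite{razsafra,dinursteurer}. There are constants $c_0,c_1>0$ for which the following promise problem is NP-hard. The input is a family $\A_0$ with $n_0$ vertices and $M_0\le n_0^{c_1}$ blocks, together with an integer $1\le K\le M_0$. The task is to distinguish $\rho(\A_0)\le K$ from $\rho(\A_0)\ge c_0K\ln n_0$.

\begin{theorem}[Approximation threshold of the best peeling certificate]
\label{thm:hard}
On families with $n\ge2$ vertices, a derivation without trims of value $O(\sqrt{\ln n})\,\pi_\peel$ can be found in polynomial time. There is a constant $c>0$ such that approximating $\pi_\peel$ within a factor $c\sqrt{\ln n}$, for all large $n$, is NP-hard. The same hardness holds for $\pi_\punct$.
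\end{theorem}

\begin{proof}
The algorithm is that of Theorem~\ref{thm:rank}(ii), since the rank is at most $n$ and $\alpha^*\le\pi_\peel$.

For hardness, take an instance $(\A_0,K)$ of the promise problem. Put $k=\lceil\sqrt{\ln n_0}\rceil$ and $R=M_0+2k$. Let $\A$ consist of $R$ disjoint copies of $\A_0$, and choose a prime $p\in[RK,2RK]$. Then $p\ge2k$ and $p^2\ge RM_0$, so $\B=\A[k,p]$ is defined. It can be built in polynomial time, and its number of vertices satisfies
\[
n_0\le n\le Rn_0+4^kp^3=n_0^{O(1)}.
\]
If $\rho(\A_0)\le K$, then Lemma~\ref{lem:transfer} gives
\[
\pi_\peel(\B)\le\pi_\punct(\B)\le RK+2p\le5RK.
\]
If $\rho(\A_0)\ge c_0K\ln n_0$, then the same lemma gives
\[
\pi_\punct(\B)\ge\pi_\peel(\B)\ge RK\min\Bigl\{\frac k2,\ \frac{c_0\ln n_0}{k+1}\Bigr\}=\Omega\bigl(RK\sqrt{\ln n}\bigr).
\]
For small enough $c$, an approximation within $c\sqrt{\ln n}$ separates the two cases.
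\end{proof}

\section{Conclusion}

We measured block-weight certificates against the linear program that they avoid solving. With optimal choices, the puncturing rules lose a factor of exactly $\Delta/2$ in the worst case. Mixing in covering steps reduces the loss to $\sqrt\Delta+O(1)$, and deleting single incidences reduces it to $H_{\Delta/2}$ for even $\Delta$. The square root also governs the gap in terms of block size and the approximability of the best mixed certificate. These are worst-case statements, and they are consistent with the small gaps reported on deduplication data.

Several finer questions remain open. We have not determined the bounded additive term in $\gamma_\peel(\Delta)$, or the exact value of $\gamma_\trim(\Delta)$ for odd $\Delta$. Our bounds on $\Gamma_\punct(r)$ differ by a factor of order $\ln\ln r$. Closing that gap would decide whether optimal puncturing improves on the logarithmic gap of integral covers by more than a constant factor.

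\end{document}
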